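# Sharp convergence rates for finite imprecise Markov chains in discrete time

Claude

*Autonomous unpublished manuscript*

## Abstract

The Perron–Frobenius Theorem of De Cooman, Hermans and Quaeghebeur says that a regular imprecise Markov chain converges to a unique invariant upper expectation. We determine how slow this convergence can be. From the upper transition probabilities of a chain on $d$ states we compute a number $\gamma$, positive exactly under regularity, and show that the error decays exponentially at a rate of at least $\gamma/(450d^3)$. The dependence on both $\gamma$ and $d$ is optimal. When the transitions with upper probability at least $\varepsilon$ suffice for regularity, the worst possible rate is $(\frac12+O(\sqrt\varepsilon))\,\varepsilon^{d-1}$, uniformly in $d$. The usual contraction argument gives the exponent $(d-1)^2+1$ instead. For precise chains, the optimal constant is $1$ rather than $\frac12$.

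## 1 Setting the stage

In an imprecise Markov chain, the transition probabilities may vary over given credal sets. De Cooman, Hermans and Quaeghebeur (2008, Theorem 7) proved that under a weak regularity condition, the resulting bounds on expectations converge to limits that are independent of the initial model. These limits are usually approximated by iteration, so it matters how many iterations are needed.

The qualitative theory has advanced a good deal since then. De Cooman et al. (2009) weakened the regularity condition, and Hermans and De Cooman (2012) showed that the weaker condition is also necessary. Akian and Gaubert (2003) and De Bock et al. (2025) treat periodic orbits and non-constant limits, and Sangalli et al. (2026) study stationary distributions and time averages.

Less is known about speed. Coefficients of ergodicity yield geometric convergence (Hartfiel, 1998; Hermans and De Cooman, 2012; Škulj and Hable, 2013), as do Harris-type conditions on general spaces (Zhao and Zhao, 2026). These methods need a contraction estimate as input. The best one we know of that follows from regularity alone is recalled in Eq. (3) below, and its exponent is quadratic in the number of states $d$. For *precise* chains, Coles and Pavlov (2026) recently obtained spectral gap bounds with an exponent of order $d$. They build on the reversibilisation techniques of Fill (1991) and Paulin (2015), which rely on linearity.

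We find the exact exponent and the exact leading constant, for imprecise as well as precise chains. After fixing notation, we introduce a measure of regularity in Section 2 and develop our main tool in Section 3. Section 4 contains the quantitative Perron–Frobenius Theorem, and the examples in Section 5 show that it is sharp.

### 1.1 Upper transition operators

Let $\mathscr X$ be a set of $d\ge2$ states, and $\mathscr L(\mathscr X)$ the space of real-valued maps on it. A *credal set* is a non-empty closed convex set of probability mass functions. Maximising expectations over it gives an *upper expectation*. Given a credal set $\mathscr Q(\cdot|x)$ for each state $x$, the *upper transition operator* is defined by
$$\overline Th(x):=\max\Big\{\sum_y q(y)h(y)\colon q\in\mathscr Q(\cdot|x)\Big\}.$$
It is monotone, subadditive and non-negatively homogeneous, and it commutes with adding constants. Its powers are again upper transition operators. The chain is *precise* if $\overline T$ is linear. An initial upper expectation $\overline E_1$ evolves as $\overline E_{n+1}=\overline E_1\circ\overline T^n$.

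We write $w(x,y):=\overline TI_{\{y\}}(x)$ for the *upper transition probabilities*. A *walk* of length $\ell\ge0$ is a sequence of states $x_0,\dots,x_\ell$. Its *weight* is $\prod_{i=1}^\ell w(x_{i-1},x_i)$, which is $1$ if $\ell=0$. For $g\ge0$,
$$\max_y w(x,y)g(y)\le\overline Tg(x)\le\sum_y w(x,y)g(y).$$
Hence $\overline T^\ell I_{\{y\}}(x)$ is at least the weight of any walk of length $\ell$ from $x$ to $y$, and it vanishes if all those weights do.

The operator $\overline T$ is *regular* if there is an $m\ge1$ such that $\min\overline T^mI_{\{y\}}>0$ for all $y$. Equivalently, the directed graph $\{(x,y)\colon w(x,y)>0\}$ is *primitive*: it is strongly connected, and the lengths of its closed walks have greatest common divisor $1$. For $\varepsilon>0$, we call $\overline T$ *$\varepsilon$-regular* if the graph $G_\varepsilon:=\{(x,y)\colon w(x,y)\ge\varepsilon\}$ is primitive. Every regular operator is $\varepsilon$-regular for some $\varepsilon\le\frac12$. Nothing is assumed about lower transition probabilities.

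### 1.2 The Perron–Frobenius Theorem and the classical estimate

**Theorem 1** (De Cooman et al., 2008). *If $\overline T$ is regular, then there is a unique upper expectation $\overline E_\infty$ with $\overline E_\infty\circ\overline T=\overline E_\infty$, and $\overline E_n(h)\to\overline E_\infty(h)$ for all $\overline E_1$ and all $h\in\mathscr L(\mathscr X)$.*

Let $\operatorname{osc}h:=\max h-\min h$. The intervals $[\min\overline T^nh,\max\overline T^nh]$ are nested, so
$$|\overline E_{n+1}(h)-\overline E_\infty(h)|\le\operatorname{osc}\overline T^nh.\tag{1}$$
For some initial state, the error is at least half this bound. We therefore measure the rate of convergence by
$$\operatorname{gap}\overline T:=1-\sup_h\limsup_{n\to\infty}\,(\operatorname{osc}\overline T^nh)^{1/n}.$$
For a precise chain, this is one minus the second largest eigenvalue modulus.

Suppose that $\min\overline T^mI_{\{y\}}\ge\delta$ for all $y$. If $y$ maximises $h$, then $h\ge\min h+I_{\{y\}}\operatorname{osc}h$, and therefore
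$$\operatorname{osc}\overline T^mh\le(1-\delta)\operatorname{osc}h.\tag{2}$$
In a primitive graph, any two vertices are joined by a walk of length exactly $(d-1)^2+1$ (Wielandt, 1950). So an $\varepsilon$-regular operator satisfies
$$\operatorname{gap}\overline T\ge\frac{\varepsilon^{(d-1)^2+1}}{(d-1)^2+1}.\tag{3}$$

## 2 Towards a measure of regularity

Regularity can fail through a lack of connections or through periodicity. We quantify both.

A *phase map* is a surjection $\theta\colon\mathscr X\to\mathbb Z/p\mathbb Z$, for some $p\ge2$. A step from $x$ to $y$ is a *slip* if $\theta(y)\ne\theta(x)+1$. Let $\psi_\theta(x)$ be the largest weight of a walk from $x$ that contains a slip.

Stopping a walk after its first slip, and erasing the loops before that slip, cannot lower its weight. So $\psi_\theta(x)$ is attained by a walk of length at most $d$ whose only slip is its last step. Similarly, the largest weight $\kappa(x,y)$ of a walk from $x$ to $y$ is attained with length at most $d-1$.

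**Definition 2** (Degree of regularity). *For a matrix $w$ with entries in $[0,1]$, let*
$$\alpha:=\min_{x,y}\kappa(x,y),\qquad\beta:=\min_\theta\,\max_{i}\,\min_{x\colon\theta(x)=i}\psi_\theta(x),\qquad\gamma(w):=\min\{\alpha,\beta\},$$
*where $\theta$ ranges over all phase maps and $i$ over the values of $\theta$.*

Clearly $\gamma(w)$ is non-decreasing in $w$.

**Proposition 3.** *If $G_\varepsilon$ is primitive and has diameter $D$, then $\gamma(w)\ge\varepsilon^D$, with equality if $w=\varepsilon I_{G_\varepsilon}$. An upper transition operator is regular if and only if $\gamma(w)>0$.*

*Proof.* We have $\alpha\ge\varepsilon^D$, with equality if $w=\varepsilon I_{G_\varepsilon}$. Let $\theta$ be a phase map. By primitivity, some edge $(z,z')$ of $G_\varepsilon$ is a slip. Choose a phase $i\ne\theta(z)-D$, let $\theta(x)=i$, and take a shortest walk in $G_\varepsilon$ from $x$ to $z$. If its length is $D$, it contains a slip. If it is shorter, append $(z,z')$. In both cases $\psi_\theta(x)\ge\varepsilon^D$, so $\beta\ge\varepsilon^D$.

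It follows that regularity implies $\gamma(w)>0$. If the graph $\{w>0\}$ is not strongly connected, then $\alpha=0$. If it is strongly connected but periodic, its cyclic classes show that $\beta=0$. ∎

The number $\gamma(w)$ can be computed in polynomial time. Indeed, if $\beta<\alpha$, an optimal $\theta$ has a state $z$ with $\psi_\theta(z)<\alpha$. The heaviest walks from $z$ to the other states then contain no slips, so $z$ and $p$ determine $\theta$ up to a constant. This leaves fewer than $d^2$ candidates, each of which is evaluated by a shortest-path computation.

Our first contribution is that $\gamma(w)$ determines the guaranteed rate of convergence up to a factor of order $d^3$. Our second is the asymptotically exact worst case in terms of $d$ and $\varepsilon$.

## 3 Energy analysis of imprecise Markov chains

We attach to each state $x$ the whole sequence $(\overline T^nh(x))_n$, and show that all these sequences are close to time shifts of a single one. The argument adapts three classical devices: the quadratic variation bound for non-negative submartingales; comparison along paths, as in Diaconis and Stroock (1991); and following an extremal state until a repetition occurs, as in the study of eigenvalues of stochastic matrices (Dmitriev and Dynkin, 1946).

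Throughout this section, $\overline T$ is regular and $\operatorname{osc}h\le1$. Put
$$u_n:=c-\overline T^nh,\qquad u_\infty:=c-\overline E_\infty(h),$$
where $c:=\max h$. If $\overline T$ is linear, we also allow $c:=\frac12(\max h+\min h)$. In both cases $|u_n|\le1$ and $|u_n-u_\infty|\le1$. By Eq. (2), $u_n\to u_\infty$ geometrically, so all series below converge absolutely.

Let $\|\cdot\|$ be the norm of $\ell^2(\mathbb Z)$, and let $S$ be the isometry $(Sa)(n):=a(n+1)$. Define sequences $F_x$ and $o$, which vanish for $n<0$, by
$$F_x(n):=u_n(x)-u_\infty,\qquad o(n):=\operatorname{osc}\overline T^nh\qquad(n\ge0).$$
Our aim is to bound $\|o\|$. With $\Delta_\ell(x,y):=\sum_{n\ge0}(u_{n+\ell}(x)-u_n(y))^2$, we have
$$\|S^\ell F_x-F_y\|^2\le\Delta_\ell(x,y)+\ell.\tag{4}$$

**Lemma 4** (Energy Inequality). *There is a map $b\in\mathscr L(\mathscr X)$ with $\min b=0$ such that, for all states $x$ and all $\ell\ge0$:*

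(a) *if some walk of length $\ell$ from $x$ to $y$ has weight at least $\kappa>0$, then*
$$\Delta_\ell(x,y)+b(y)\le\frac1\kappa\Big(b(x)+\sum_{n=0}^{\ell-1}u_n(x)^2\Big);$$

(b) *for at least one state $y$, this inequality holds with $\kappa=1$.*

*Proof.* Let $q$ belong to the credal set of $\overline T^\ell$ at $x$. Then $u_{n+\ell}(x)\le\sum_yq(y)u_n(y)$. Moreover, either $u_{n+\ell}(x)\ge0$, or $\overline T$ is linear and equality holds. Expanding the square gives, in both cases,
$$\sum_yq(y)\big(u_n(y)-u_{n+\ell}(x)\big)^2\le\sum_yq(y)u_n(y)^2-u_{n+\ell}(x)^2.$$
Let $B(x):=\sum_{n\ge0}(u_n(x)^2-u_\infty^2)$ and $b:=\max B-B$. Summing over $n\ge0$ yields
$$\sum_yq(y)\big[\Delta_\ell(x,y)+b(y)\big]\le b(x)+\sum_{n=0}^{\ell-1}u_n(x)^2.$$
This proves (b). The terms in brackets are non-negative, so (a) follows by choosing $q$ with $q(y)=\overline T^\ell I_{\{y\}}(x)\ge\kappa$. ∎

Choose a state $y_0$ with $b(y_0)=0$, and let $a:=F_{y_0}$. For $\ell\ge1$, let $y_\ell$ be a state provided by (b) for $x=y_0$. Then
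$$b(y_\ell)\le\ell,\qquad b(y_1)\le u_0(y_0)^2,\qquad\|F_{y_\ell}-S^\ell a\|\le\sqrt{2\ell}.\tag{5}$$
Let $k$ be the first index at which a state is repeated, say $y_k=y_{k-p}$. Then $1\le p\le k\le d$, and $y_0,\dots,y_{k-1}$ are distinct. Writing $N(j):=\|a-S^ja\|=N(-j)$, we infer from Eq. (5) that
$$N(p)\le2\sqrt{2d}.\tag{6}$$
So $p$ is an approximate period of $a$. The next lemma bounds $\|o\|$ once we have further approximate periods that have no common factor with $p$.

**Lemma 5** (Combining Periods). *Let $j\colon\mathscr X\to\{0,\dots,d-1\}$ and $e_x:=\|F_x-S^{j(x)}a\|$. Let $\Lambda$ be a set of integers with $\gcd(\Lambda\cup\{p\})=1$, such that $|\delta|\le2d$ and $N(\delta)\le\nu$ for all $\delta\in\Lambda$. Then*
$$\|o\|\le\sum_xe_x+(p-1)\nu+6\sqrt2\,d^{3/2}.$$

*Proof.* We build a connected graph on $\{0,\dots,3d-1\}$. First include all edges $\{i,i+p\}$. There are fewer than $3d$ of them, and they connect each residue class modulo $p$. The numbers $|\delta|$, $\delta\in\Lambda$, generate $\mathbb Z/p\mathbb Z$. A spanning tree of the corresponding Cayley graph lifts to $p-1$ edges $\{i,i+|\delta|\}$ with $0\le i<p$, and these join the residue classes.

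By connectedness, for every $n$,
$$o(n)\le\sum_x|F_x(n)-a(n+j(x))|+\sum_{\text{edges }\{i,i'\}}|a(n+i)-a(n+i')|.$$
Now take norms and use Eq. (6). ∎

## 4 Convergence rates for imprecise Markov chains

**Theorem 6** (Perron–Frobenius Theorem, Quantitative Form). *There is an absolute constant $C$ with the following property. Consider a stationary imprecise Markov chain on $d\ge2$ states with a regular upper transition operator $\overline T$, and let $K$ be any of these numbers:*

(i) $K=225\,d^3/\gamma(w)$;

(ii) $K=(1+C\sqrt\varepsilon)\,\varepsilon^{-(d-1)}$, *if $\overline T$ is $\varepsilon$-regular and $\varepsilon\le\frac12$;*

(iii) *half the number in* (ii), *if in addition the chain is precise.*

*Then for all $h\in\mathscr L(\mathscr X)$,*
$$\sum_{n\ge0}(\operatorname{osc}\overline T^nh)^2\le K(\operatorname{osc}h)^2.\tag{7}$$
*Consequently $\operatorname{gap}\overline T\ge1/(2K)$, and for all initial upper expectations and all $n\ge0$,*
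$$|\overline E_{n+1}(h)-\overline E_\infty(h)|\le\exp\Big(\frac12-\frac n{2K}\Big)\operatorname{osc}h.\tag{8}$$

By Proposition 3, part (i) gives $\operatorname{gap}\overline T\ge\varepsilon^D/(450d^3)$, where $D\le d-1$ is the diameter of $G_\varepsilon$. So the diameter takes the place of the index of primitivity in Eq. (3). For $d=10$ and $\varepsilon=0.1$, this already raises the guaranteed gap from about $10^{-84}$ to more than $10^{-15}$.

*Proof that Eq. (7) implies the other claims.* Let $R_n:=\sum_{i\ge n}o(i)^2$. Applying Eq. (7) to $\overline T^nh$ gives $R_n\le Ko(n)^2$. Hence $R_{n+1}\le(1-1/K)R_n$, and
$$o(n)^2\le R_n\le K(1-1/K)^no(0)^2.$$
This proves the bound on the gap. Let $m:=\lceil K\rceil$. Since $o$ is non-increasing for $n\ge0$, we have $m\,o(n+m-1)^2\le R_n$. It follows that $o(n)^2\le e^{1-n/K}o(0)^2$ for $n\ge m-1$, and this is trivial for smaller $n$. Eq. (1) now gives Eq. (8). ∎

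To prove Eq. (7) we may assume that $\operatorname{osc}h=1$, and use the notation of Section 3.

*Proof of* (i). Write $\gamma:=\gamma(w)$. For each state $x$, choose a walk from $y_0$ to $x$ with weight at least $\gamma$ and length $j(x)\le d-1$. Lemma 4(a) and Eq. (4) give $e_x\le\sqrt{2d/\gamma}$.

Let $\Lambda$ consist of all numbers $i+\ell-j(x)$ for which $0\le i<k$, $0\le\ell\le d$, and some walk of length $\ell$ from $y_i$ to $x$ has weight at least $\gamma$. For such a walk, Lemma 4(a) and Eqs. (4) and (5) give
$$\|F_x-S^{i+\ell}a\|\le\sqrt{(i+\ell)/\gamma+\ell}+\sqrt{2i}\le(\sqrt3+\sqrt2)\sqrt{d/\gamma}.$$
So every $\delta\in\Lambda$ satisfies $|\delta|\le2d$ and $N(\delta)\le(\sqrt3+2\sqrt2)\sqrt{d/\gamma}$.

Suppose that $p':=\gcd(\Lambda\cup\{p\})\ge2$, and let $\theta(x):=j(x)\bmod p'$. The walks of length zero show that $\theta(y_i)=i\bmod p'$ for $i<k$. Since $p'\le p\le k$, the map $\theta$ is onto, so it is a phase map. By the definition of $\beta$, there is an $i<p'$ with $\psi_\theta(y_i)\ge\gamma$. Hence some walk from $y_i$, of length $\ell\le d$ and weight at least $\gamma$, has exactly one slip. If it ends in $x$, then $i+\ell-j(x)$ belongs to $\Lambda$ and is not divisible by $p'$, a contradiction.

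Lemma 5 therefore applies, and
$$\|o\|\le(9\sqrt2+\sqrt3)\sqrt{d^3/\gamma}\le15\sqrt{d^3/\gamma}.\qquad∎$$

For (ii) and (iii) we must remove all polynomial factors. This is possible because a large value of $k$ leaves few other states, which are then reached by short walks. Put
$$L:=\varepsilon^{-(d-1)},\qquad\eta:=\sqrt{\varepsilon L}=\varepsilon^{-(d-2)/2}.$$
All constants implied by $O(\cdot)$ are absolute. Since $\eta\ge2^{(d-2)/2}$, any fixed polynomial in $d$ is $O(\eta)$.

**Lemma 7.** *Let $\overline T$ be $\varepsilon$-regular with $\varepsilon\le\frac12$, and let $\operatorname{osc}h\le1$. Then at least one of the following holds.*

(A) $\|o\|\le\sqrt L\,\max|u_0|+O(\eta)$.

(B) *There are states $y_0,y_1$ and a map $\theta\colon\mathscr X\to\{0,1\}$ such that*
$$\|o\|\le\sqrt{\big(u_0(y_0)^2+u_0(y_1)^2\big)L}+O(\eta),$$
*and the sequence $\xi:=\sum_x|F_x-F_{y_{\theta(x)}}|$ satisfies $\|\xi\|=O(\eta)$.*

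*Proof.* Let $t(x)$ be the distance in $G_\varepsilon$ from $Z:=\{y_0,\dots,y_{k-1}\}$ to $x$. If the $d-k$ states outside $Z$ are listed by increasing distance, the $m$-th one has distance at most $m$. For each $x$, choose a shortest walk from $Z$ to $x$. If it starts in $y_i$, with $i<k$, put $j(x):=i+t(x)\le d-1$.

Let $\mu:=\max_{i<k}\,(b(y_i)+u_0(y_i)^2)$, so $\mu\le k$ by Eq. (5). For every edge $(x,y)$ of $G_\varepsilon$, Lemma 4(a) gives
$$\Delta_1(x,y)+b(y)\le\big(b(x)+u_0(x)^2\big)/\varepsilon.$$
By induction on $t(x)$,
$$b(x)+u_0(x)^2\le\mu\,\varepsilon^{-t(x)}+\sum_{s=0}^{t(x)-1}\varepsilon^{-s}\le(\mu+2\varepsilon)\,\varepsilon^{-t(x)}.$$
With $M:=\sqrt{\mu+3\varepsilon}$, Eq. (4) then yields, for every edge $(x,y)$ of $G_\varepsilon$,
$$\|SF_x-F_y\|\le M\varepsilon^{-(t(x)+1)/2}.\tag{9}$$
Summing along the chosen walks and using Eq. (5), we get $e_x\le\sqrt{2d}+M\sum_{s=1}^{t(x)}\varepsilon^{-s/2}$. Therefore
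$$e_+:=\sum_xe_x\le d\sqrt{2d}+\frac{M\varepsilon^{-(d-k)/2}}{(1-\sqrt\varepsilon)^2}.\tag{10}$$

Let $\Lambda:=\{j(x)+1-j(y)\colon(x,y)\in G_\varepsilon\}$. Along a closed walk these numbers add up to its length, so $\gcd\Lambda=1$. They have modulus at most $d$, and by Eq. (9) they satisfy $N(\delta)\le2e_++M\varepsilon^{-(d-k+1)/2}$. Lemma 5 gives
$$\|o\|\le(2p-1)e_++(p-1)M\varepsilon^{-(d-k+1)/2}+O(\eta).\tag{11}$$

If $k=1$, then $p=1$ and $\mu=u_0(y_0)^2$. Eqs. (10) and (11) give $\|o\|\le\sqrt{\mu L}+O(\eta)$, so (A) holds.

If $k\ge2$, then $M=O(\sqrt k)$, and the first term in Eq. (11) is
$$O(d^{5/2})+O\big(k^{3/2}\varepsilon^{(k-2)/2}\eta\big)=O(\eta).$$
The second term vanishes if $p=1$, and it is $O(k^{3/2}\varepsilon^{(k-3)/2}\eta)=O(\eta)$ if $k\ge3$. In both cases (A) holds.

There remains the case $k=p=2$. The second term is then $\sqrt{\mu L}+O(\eta)$, and $\mu\le u_0(y_0)^2+u_0(y_1)^2$ by Eq. (5). With $\theta(x):=j(x)\bmod2$, we also have
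$$\|F_x-F_{y_{\theta(x)}}\|\le e_x+d\,N(2)+\sqrt2.$$
By Eqs. (6) and (10), the sum of these bounds over $x$ is $O(\eta)$. So (B) holds. ∎

*Proof of* (iii). Take $c=\frac12(\max h+\min h)$, so $|u_0|\le\frac12$. Both alternatives in Lemma 7 give $\|o\|\le\sqrt{L/2}+O(\eta)$. Squaring yields $\|o\|^2\le\frac12(1+O(\sqrt\varepsilon))L$. ∎

*Proof of* (ii). Take $c=\max h$. If (A) holds we are done, so suppose that (B) holds, with map $\theta$ and sequence $\xi$. Observe that
$$|F_x-F_{x'}|\le\xi\quad\text{whenever }\theta(x)=\theta(x').\tag{12}$$
Since $\|\xi\|^2=O(\varepsilon L)$, there is an integer $m$ with $0\le m\le\sqrt\varepsilon L$ and $\xi(m)^2=O(\sqrt\varepsilon)$.

We restart the orbit at $h':=\overline T^mh$, and mark all objects associated with $h'$ by a prime. Then $F'_x(n)=F_x(n+m)$ for $n\ge0$, and $\|o\|^2\le m+\|o'\|^2$. It therefore suffices to show that $\|o'\|^2\le(1+O(\sqrt\varepsilon))L$. This is clear if (A) holds for $h'$. Otherwise (B) holds for $h'$, with states $y'_0,y'_1$ and sequence $\xi'$. We distinguish two cases, according to the *original* map $\theta$.

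If $\theta(y_0')=\theta(y_1')$, then Eq. (12) and the inequality $o'\le\xi'+|F'_{y'_0}-F'_{y'_1}|$ give $\|o'\|\le\|\xi'\|+\|\xi\|=O(\eta)$.

If $\theta(y_0')\ne\theta(y_1')$, then one of these states, say $y'_i$, has the same value of $\theta$ as a maximiser of $h'$. By Eq. (12), $0\le u'_0(y'_i)\le\xi(m)$. Hence $u'_0(y'_0)^2+u'_0(y'_1)^2\le1+O(\sqrt\varepsilon)$, and (B) for $h'$ gives the required bound. ∎

The rate in (ii) extends beyond regularity. Call a non-empty set $R\subseteq\mathscr X$ *closed* if $\overline TI_{\mathscr X\setminus R}$ vanishes on $R$. In that case $\overline T$ restricts to an upper transition operator $\overline T_R$ on $R$.

**Corollary 8.** *Let $0<\varepsilon\le\frac12$. Suppose that $R$ is closed, that $\overline T_R$ is $\varepsilon$-regular, and that every non-empty $A\subseteq\mathscr X\setminus R$ contains a state $x$ with $\overline TI_A(x)\le1-\varepsilon$. Then*
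$$\operatorname{gap}\overline T\ge\frac{\varepsilon^{d-1}}{2(1+C\sqrt\varepsilon)}.$$

*Proof.* We may assume that $t:=d-|R|\ge1$. List the states outside $R$ as $x_1,\dots,x_t$, so that $A_i:=\{x_i,\dots,x_t\}$ satisfies $\overline TI_{A_i}(x_i)\le1-\varepsilon$. Let $V_i:=\sum_{s=t-i+1}^t\varepsilon^{-s}$, with $V_0=0$. Define $V(x_i):=V_i$, and $V:=0$ on $R$. Since $V\le V_{i-1}+(V_t-V_{i-1})I_{A_i}$,
$$\overline TV(x_i)\le V_t-\varepsilon(V_t-V_{i-1})=V_i-1.$$

Take any $\rho<1$ with $1-\rho<\min\{\operatorname{gap}\overline T_R,1/V_t\}$. For large $\lambda$, the map $W:=1+\lambda V$ satisfies $\overline TW\le\rho W$ outside $R$. Given $h$, subtract a constant so that $\overline T^nh\to0$ on $R$. Choose $H\ge\max|h|$ such that $|\overline T^nh|\le H\rho^n$ on $R$ for all $n$. Since $|\overline Tg|\le\overline T|g|$, induction gives $|\overline T^nh|\le H\rho^nW$ everywhere.

So $\operatorname{gap}\overline T\ge\min\{\operatorname{gap}\overline T_R,1/V_t\}$. Finally, $V_t\le2\varepsilon^{-(d-1)}$, and $\operatorname{gap}\overline T_R$ is bounded below by Theorem 6(ii), or equals $1$ if $|R|=1$. ∎

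Hermans and De Cooman (2012) showed that the conclusion of Theorem 1 holds if and only if there is a closed $R$ with $\overline T_R$ regular, such that each $x\notin R$ has $\overline T^nI_{\mathscr X\setminus R}(x)<1$ for some $n$. The last condition rules out a non-empty $A\subseteq\mathscr X\setminus R$ with $\overline TI_A=1$ on $A$. So Corollary 8 applies, for some $\varepsilon$, to every chain for which that conclusion holds.

## 5 Examples

We now show that each part of Theorem 6 is sharp.

### 5.1 Fallback models

Given any matrix $w$ with entries in $[0,1]$ and a map $f\colon\mathscr X\to\mathscr X$, let
$$\overline T_fh(x):=\max_y\big[w(x,y)h(y)+(1-w(x,y))h(f(x))\big].\tag{13}$$
The system may attempt any transition, and falls back to $f(x)$ if the attempt fails. The upper transition probabilities of $\overline T_f$ are at least $w$, and $\overline T_fh\ge h\circ f$.

**Proposition 9** (Optimality for Every Matrix). *Let $\gamma(w)>0$. Taking the infimum over all $\overline T$ whose upper transition probabilities are at least $w$, we have*
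$$\frac{\gamma(w)}{450\,d^3}\le\inf\operatorname{gap}\overline T\le\gamma(w).$$

*Proof.* The first inequality follows from Theorem 6(i) and the monotonicity of $\gamma$. For the second, we construct operators with gaps at most $\alpha$ and at most $\beta$.

Choose states $x^*\ne y^*$ with $\kappa(x^*,y^*)=\alpha$. Define $\overline T$ by Eq. (13) with $f\equiv x^*$, except that $\overline Th(y^*):=\max h$. Let $v:=\kappa(\cdot,y^*)$. Since $w(x,y)v(y)\le v(x)$ and $v-\alpha\le(1-\alpha)v$, we have $\overline Tv\le\alpha+(1-\alpha)v$. Hence $\overline T^nv\le1-(1-\alpha)^n(1-v)$, whereas $\overline T^nv(y^*)=1$. So $\operatorname{osc}\overline T^nv\ge(1-\alpha)^{n+1}$.

Next, let $\theta$ be any phase map, choose a state $z_i$ in each phase $i$, and put $f(x):=z_{\theta(x)+1}$. Let
$$h:=I_{\{\theta\ne0\}},\qquad v_n:=1-\overline T_f^nh,\qquad c_n:=\prod_{i=0}^{n-1}\big(1-\psi_\theta(z_{-i})\big).$$
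Then $v_n\ge0$, and $v_n(x)=0$ if $\theta(x)\ne-n$. We claim that $v_n(x)\ge c_n(1-\psi_\theta(x))$ if $\theta(x)=-n$.

This is clear for $n=0$. Assume it for $n$, and let $\theta(x)=-n-1$. Then $v_n(f(x))\ge c_{n+1}$, and $v_{n+1}(x)$ is the minimum over $y$ of
$$w(x,y)v_n(y)+(1-w(x,y))v_n(f(x)).$$
This expression is at least $c_{n+1}(1-w(x,y))$ if $(x,y)$ is a slip, and at least $c_{n+1}(1-w(x,y)\psi_\theta(y))$ otherwise. Both bounds are at least $c_{n+1}(1-\psi_\theta(x))$, which proves the claim. In particular,
$$\operatorname{osc}\overline T_f^nh\ge v_n(z_{-n})\ge c_{n+1}.\tag{14}$$
By Definition 2, we can choose $\theta$ and the $z_i$ so that $\psi_\theta(z_i)\le\beta$ for all $i$. Then $\operatorname{gap}\overline T_f\le\beta$. ∎

With Proposition 3, this shows that for *every* primitive graph, the optimal exponent of $\varepsilon$ is its diameter. Note also that the proof of Eq. (14) does not require $\gamma(w)>0$.

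### 5.2 Ladders

The next two examples are two-phase variants of the familiar success-run chain. Let $\mathscr X=\{1,\dots,d\}$, $\varepsilon\le\frac12$ and $\delta:=\varepsilon^{d-1}$. Let $f(x)$ be the element of $\{1,2\}$ whose parity differs from that of $x$. Let $g(x):=x+1$ for $x<d$, and let $g(d)$ be the element of $\{1,2\}$ with the same parity as $d$. The edges $(x,f(x))$ and $(x,g(x))$ form a strongly connected graph. It contains a cycle of length two and an odd cycle, so it is primitive.

**Example 5.1** (An imprecise ladder). In Eq. (13), take $w(x,g(x)):=\varepsilon$ for $x\ge2$, and $w:=0$ elsewhere. The resulting operator $\overline T_f$ is $\varepsilon$-regular. For $\theta(x):=x-1\bmod2$, $z_0=1$ and $z_1=2$, this matrix $w$ gives $\psi_\theta(z_0)=0$ and $\psi_\theta(z_1)=\delta$. By Eq. (14),
$$\operatorname{osc}\overline T_f^nh\ge(1-\delta)^{\lceil n/2\rceil}.$$
So $\operatorname{gap}\overline T_f\le1-\sqrt{1-\delta}\le\frac12(1+\varepsilon)\delta$. Together with Theorem 6(ii), this shows that for all $d\ge2$ and $\varepsilon\le\frac12$,
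$$\frac{\varepsilon^{d-1}}{2(1+C\sqrt\varepsilon)}\le\inf_{\overline T\ \varepsilon\text{-regular}}\operatorname{gap}\overline T\le\frac{(1+\varepsilon)\,\varepsilon^{d-1}}2.\qquad♦$$

**Example 5.2** (A precise ladder). The operator $Th:=(1-\varepsilon)\,h\circ f+\varepsilon\,h\circ g$ is linear and $\varepsilon$-regular. The return time $\tau$ to state $2$ is at most $d$, and it is odd with probability $\delta$. So $\phi(t):=E((-t)^\tau)$ satisfies $\phi(1)<1$, and $\phi(t)\ge(1-\delta)t^2-\delta t^d$ for $t\ge1$.

Fix $\sigma>0$. Since $d\delta\le2\varepsilon$, we have $\phi(1+(1+\sigma)\delta)>1$ for all sufficiently small $\varepsilon$, uniformly in $d$. Hence $\phi(t)=1$ for some $t$ between $1$ and $1+(1+\sigma)\delta$. Then $-1/t$ is an eigenvalue of $T$, with eigenfunction $x\mapsto E_x((-t)^{\tau_2})$, where $\tau_2\ge0$ is the hitting time of state $2$. So $\operatorname{gap}T\le(1+\sigma)\delta$.

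Together with Theorem 6(iii), this shows that the smallest gap of an $\varepsilon$-regular precise chain is asymptotic to $\varepsilon^{d-1}$ as $\varepsilon\to0$, uniformly in $d$. ♦

### 5.3 Two cycles of almost equal length

**Example 5.3** (Wielandt's graph). Let $0<s\le\frac12$. Consider the precise chain that moves from $x$ to $x+1$ for $x<d$, and from $d$ to $1$ or $2$ with probabilities $1-s$ and $s$. From any state, any edge of this primitive graph can be traversed by a walk of weight at least $s$, so $\gamma(w)\ge s$. The phase map $x\bmod d$ shows that $\gamma(w)=s$.

The eigenvalues are the roots of $\lambda^d=1-s+s\lambda$. For $d\ge14$, the map
$$z\mapsto\frac{2\pi\mathrm i+\log(1-s+se^z)}d$$
sends the disc $|z|\le7/d$ into itself. It therefore has a fixed point $z$, which is non-zero. So $\lambda:=e^z\ne1$ is an eigenvalue with $|1-\lambda|\le14/d$. With $m:=|\lambda|^2$, taking squared moduli in the eigenvalue equation gives
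$$(1-m)(1-s+m+\dots+m^{d-1})=s(1-s)|1-\lambda|^2.$$
Each power of $m$ here is at least $e^{-14}$, so $1-m=O(s/d^3)$. For $d<14$ the gap is at most $s$, because the product of the eigenvalues has modulus $1-s$.

In all cases the gap is $O(\gamma(w)/d^3)$. So Theorem 6(i) is optimal up to an absolute constant, for every $d$ and every value of $\gamma$ in $(0,\frac12]$. ♦

## 6 Conclusions

The upper transition probabilities decide whether a chain is regular, and they also determine the rate of convergence that can be guaranteed. This rate is $\gamma(w)$, up to a factor of order $d^3$ that cannot be reduced. For $\varepsilon$-regular chains the worst case is asymptotic to $\frac12\varepsilon^{d-1}$, against $\varepsilon^{d-1}$ for precise ones. So for small $\varepsilon$, imprecision slows down the worst case by a factor of two.

These are worst-case statements, and an individual chain may converge much faster. We have not tried to optimise the constants $225$ and $C$. We do not know whether the term $C\sqrt\varepsilon$ can be replaced by one of order $\varepsilon$, or whether the ladder of Example 5.1 is exactly the slowest $\varepsilon$-regular chain when $\varepsilon$ is small.
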